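# Minimax Regret of Mixed-Effects Contextual Bandits with Randomly Assembled Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed-effects contextual bandit, each of $K$ arms is a bundle of $m$ items whose outcomes depend on $d$ fixed effects and share $k$ random effects. Lee et al. (2024) proved the regret bound $\tilde O(Ld\sqrt{\Lambda T})$ for monotone $L$-Lipschitz rewards. Here $\Lambda=m\lambda+\sigma^2$, where $\lambda$ bounds the covariance of the random effects and $\sigma^2$ is the noise variance. Their matching lower bound uses bundles made of $m$ copies of one item. We determine how far the bound improves when items are drawn independently from an arbitrary unknown distribution. For $m>k$, known $\lambda$ and $\sigma$, the worst monotone $L$-Lipschitz reward, and all horizons above a polynomial threshold, the minimax regret is
$$\tilde\Theta\Big(L\sqrt{(\Lambda+dv)T}\Big),\qquad v=(\lambda+\sigma^2)^{1-1/q}\,\sigma^{2/q},\qquad q=K(k+1)-1 .$$
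The bundle size no longer multiplies the dimension, and the numbers of arms and of random effects enter an exponent. For a random intercept with $m\ge4$ and $K\le 2^m$, the rate holds with $v=\sigma^2$. The upper bounds follow from a potential inequality that is valid for every arm-selection rule.

## Introduction

A recommender that shows several items to one user receives ratings that share that user's mood. A clinic that treats a group in one session observes responses that share the conditions of the session. Lee et al. (2024) described such feedback by the linear mixed-effects model (Laird and Ware 1982). Their algorithm `ME-CUCB` has regret $\tilde O(Ld\sqrt{\Lambda T})$, and they showed that this is optimal in the worst case. The bound does not involve the number of random effects, and correlation makes it larger, by up to $\sqrt m$.

The instance behind that optimality has $2^d$ arms, and all items within an arm are identical. In the simulations of the same paper, the items of a bundle are sampled independently. We ask how much this independence alone can improve the regret, with no density, margin or eigenvalue condition on the item distribution.

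### Contributions

Throughout, items are i.i.d., the variance bounds $\lambda,\sigma^2$ are known, and the hidden logarithmic factors include $\log K$.

- We prove a lower bound $\Omega(L\sqrt{(\Lambda+dv)T})$ for $m>k$, a worst-case reward function and polynomially large $T$ (Theorem 4). With two arms and one random effect, $v=(\lambda+\sigma^2)^{2/3}\sigma^{2/3}$. For fixed $m$ and $K$, the plain average reward already forces the same exponent.
- We bound the sum of weighted least-squares confidence widths along any selection rule by $\tilde O(\sqrt{(\Lambda+dv)T})$, plus a lower-order term (Theorem 2). The usual bound is $\tilde O(\sqrt{d\Lambda T})$. An efficient elimination algorithm then matches the lower bound (Theorem 3).
- We obtain the rate $\tilde\Theta(L\sqrt{(\Lambda+d\sigma^2)T})$ for the random intercept model with $m\ge4$ and $K\le2^m$, again for a worst-case reward and large $T$ (Corollary 5).

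## Related Works

The closest work is Lee et al. (2024), whose model and weighted estimator we use. Earlier algorithms for vector feedback, such as that of Qin, Chen, and Zhu (2014), do not model correlation. For scalar feedback with finitely many arms and oblivious contexts, the minimax regret is $\tilde\Theta(\sqrt{dT})$ (Chu et al. 2011; Li, Wang, and Zhou 2019). Adaptive contexts can be polynomially harder (Jin 2026). The finite-arm benchmark for our problem is therefore $L\sqrt{d\Lambda T}$. Theorem 4(d) shows that independence across arms and rounds is not enough to beat it.

Covariance-dependent regret has been studied for semi-bandits (Degenne and Perchet 2016; Zhou et al. 2024), auxiliary feedback (Verma et al. 2023), and scalar rewards with random parameters (Ezer, Peled-Cohen, and Mansour 2026). None of these works treats randomly assembled bundles.

Our algorithm combines batched elimination (Ruan, Yang, and Zhou 2021) with the maximum-uncertainty rule and averaging argument of Zanette et al. (2021). The new part is the width bound. It extends the elliptical potential method (Abbasi-Yadkori, Pál, and Szepesvári 2011) with a second potential, the mean of $\log(x^\top B^{-1}x)$ over items. This functional is familiar from Tyler's (1987) scatter estimator and Forster's (2002) transform.

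**Distinction From Context-Diversity Assumptions.** Kannan et al. (2018) and Bastani, Bayati, and Khosravi (2021) obtain free exploration from contexts that spread in all directions. Our item distribution may be discrete, singular, or dominated by items that carry no information. The hard instances are of this kind.

## Problem Setting and Assumptions

### Mixed-Effects Bandit Problem

Let $d,m,K\ge2$ and $k\ge1$. An *item* is a pair $(x,z)\in\mathbb R^d\times\mathbb R^k$. In round $t$ the learner sees a *menu* of $K$ arms. Arm $i$ consists of $m$ items, which form the rows of $X_{ti}\in\mathbb R^{m\times d}$ and $Z_{ti}\in\mathbb R^{m\times k}$. The learner selects an arm, whose matrices we denote by $X_t,Z_t$, and observes
$$Y_t=X_t\beta+Z_t\gamma_t+e_t .$$
For a known reward function $f$, the regret is $R(T)=\sum_{t\le T}\big(\max_i f(X_{ti}\beta)-f(X_t\beta)\big)$.

The *average reward* is $f(\mu)=m^{-1}\sum_j\mu_j$. In the *random intercept model*, $z$ is the same unit vector for all items.

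### Assumptions

**Assumption 1** (Boundedness). $\|\beta\|_2\le1$, and every item has $\|x\|_2,\|z\|_2\le1$.

**Assumption 2** (Sub-Gaussianity). Given the past, the menu and the selected arm, $\gamma_t$ and $e_t$ are independent, centered and sub-Gaussian, with variance proxies $D\preceq\lambda I_k$ and $\sigma^2I_m$. The numbers $\lambda\ge0$ and $\sigma>0$ are known.

**Assumption 3** (Reward). $f$ is nondecreasing in each coordinate and $L$-Lipschitz in the Euclidean norm.

**Assumption 4** (Random bundles). The $Km$ items of each menu are drawn i.i.d. from a fixed unknown law $\mathcal P$, independently of the past.

Assumption 4 is the only structural condition that we add to the model of Lee et al. (2024). Write
$$\bar\lambda=\lambda+\sigma^2,\qquad \Lambda=m\lambda+\sigma^2,\qquad \kappa=\bar\lambda/\sigma^2,\qquad q=K(k+1)-1,$$
$$\rho=\begin{cases}\kappa^{-1/q},&m>k,\\ 1,&m\le k,\end{cases}\qquad v=\bar\lambda\rho\in[\sigma^2,\bar\lambda].$$
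Let $\ell=1+\log\big(dKmT(1+\lambda)(1+\sigma^{-2})\big)$. The symbols $\tilde O$ and $\tilde\Theta$ hide a fixed power of $\ell$. The letters $C,c$ denote positive absolute constants.

### Weighted Least-Squares Estimator

The noise $Y_t-X_t\beta$ is sub-Gaussian with proxy $V_t=\lambda Z_tZ_t^\top+\sigma^2I_m$. We weight by $V_t^{-1}$, so $D$ is never estimated. Put
$$B_t=I_d+\sum_{s\le t}X_s^\top V_s^{-1}X_s,\qquad \hat\beta_t=B_t^{-1}\sum_{s\le t}X_s^\top V_s^{-1}Y_s. \tag{1}$$
The *width* of the played bundle is $w_t=\|X_tB_{t-1}^{-1/2}\|_F$.

## Algorithm

**Algorithm 1: Mixed-effects elimination, with parameter $\alpha$.** Epoch $\tau=1,2,\dots$ has $2^{\tau-1}$ rounds. The statistics (1) are restarted in each epoch, and their values at the end of epoch $\tau$ are stored as $B^{(\tau)},\hat\beta^{(\tau)}$. In round $t$ of epoch $\tau$:

1. Set $\mathcal A_1=[K]$. For $n=1,\dots,\tau-1$, compute $\omega_n=\max_{i\in\mathcal A_n}\|X_{ti}(B^{(n)})^{-1/2}\|_F$ and
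$$\mathcal A_{n+1}=\Big\{i\in\mathcal A_n:\ f(X_{ti}\hat\beta^{(n)})\ge\max_{i'\in\mathcal A_n}f(X_{ti'}\hat\beta^{(n)})-2\alpha\omega_n\Big\}.$$
2. Play the arm of $\mathcal A_\tau$ that maximizes $\|X_{ti}B^{-1/2}\|_F$, where $B$ is the running matrix of the epoch. Break ties by index.
3. Observe $Y_t$ and update (1).

## Regret Analysis

All proofs are in the Appendix.

### Why Is One Potential Not Enough?

The usual analysis charges $w_t^2$ to the growth of $\log\det B_t$, at the price $\Lambda$ per unit. That price is really paid when the items of a bundle are parallel. Independent items are likely to be parallel only if their direction is common under $\mathcal P$, and in that case one observation shrinks the widths of many other items. A second potential records this progress.

In round $t$, let $h=B_{t-1}^{-1/2}x$ be the whitened context of an item. Let $\hat h=h/\|h\|$, with $\hat h=0$ if $x=0$. Let $H_t$ have as rows the whitened contexts $h_1,\dots,h_m$ of the played bundle. Define
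$$M_t=V_t+H_tH_t^\top,\qquad J_t=H_t^\top M_t^{-1}H_t,\qquad \Sigma_t=m\int\hat h\hat h^\top d\mathcal P,$$
$$F_t=\operatorname{tr}(\Sigma_tJ_t),\qquad \Psi_t=\sum_{j\le m}\hat h_j^\top J_t\hat h_j .$$

**Proposition 1** (Two potentials). *Under Assumptions 1 and 4, every non-anticipating selection rule satisfies*
$$\sum_{t\le T}\operatorname{tr}J_t\le d\ell,\qquad \sum_{t\le T}F_t\le m\ell,\qquad \mathbb E\sum_{t\le T}\Psi_t\le C\ell^2(m+d).$$

The second budget is of order $m$ rather than $d$, which is what separates $\Lambda$ from the dimension.

### Width Bound for Arbitrary Selection Rules

**Theorem 2** (Sum of widths). *Under Assumptions 1 and 4, every non-anticipating selection rule satisfies*
$$\mathbb E\sum_{t\le T}w_t\le W:=C\ell^5\Big(\sqrt{(\Lambda+dv)T}+(d+m)\big(\sqrt m+\bar\lambda/\sigma\big)\Big).$$
*In the random intercept model with $m\ge4$ and $K\le2^m$, one may replace $v$ by $\sigma^2$ in $W$.*

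The played bundle is selected from the menu, so its items are generally not independent. The theorem allows for this.

### Regret Bound of Algorithm 1

**Theorem 3** (Regret bound). *Under Assumptions 1–4, Algorithm 1 with $\alpha=4L\sqrt\ell$ has $\mathbb ER(T)\le CL\ell^{3/2}W$. For the average reward, $\alpha=12\ell/m$ gives $\mathbb ER(T)\le C\ell^2W/m$.*

For $\lambda$ and $\sigma$ of constant order, the leading term is $L\sqrt{(m+d)T}$, against $Ld\sqrt{mT}$ in Lee et al. (2024). For the average reward it is $\sqrt{(m+d)T}/m$, against $d\sqrt T$.

## Matching Lower Bounds

Call a bound *unavoidable* for $f$ if there is a law of the menus under which every algorithm has at least that expected regret for some $\beta$. The algorithm may know this law and $D$.

**Theorem 4** (Lower bounds). *Let the random effects and errors be Gaussian with $D=\lambda I_k$, and let $T\ge T_0:=64\,\bar\lambda d^2m^8\kappa^3$. Statements (a)–(c) hold under Assumptions 1–4.*

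*(a) If $m\ne k$, then $cL\sqrt{(\Lambda+dv)T}$ is unavoidable for some $f$.*

*(b) In the random intercept model, $cL\sqrt{(\Lambda+d\sigma^2)T}$ is unavoidable for some $f$.*

*(c) For the average reward, $c\sqrt{(\Lambda+d\sigma^2)T}/m$ is unavoidable. If $m\ne k$, so is $c(4Km)^{-m}\sqrt{dvT}/m$.*

*(d) If Assumption 4 is weakened to i.i.d. bundles, then $cL\sqrt{d\Lambda T}$ is unavoidable for some $f$.*

*When $m=k-1$, the constant $c$ in the bounds that involve $v$ is replaced by $c/\sqrt\ell$.*

The exponent $1/q$ has the following origin. In the main instance only rare items, called probes, are informative, and a bundle contains $p$ of them on average. A lone probe is observed with variance $\bar\lambda$. It takes $k+1$ probes in one bundle to cancel the random effects, which lowers the variance to $\sigma^2$. Such bundles have low reward, so the learner can afford them only when all $K$ arms are of this kind. The two sources of information balance when
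$$p/\bar\lambda=p^{K(k+1)}/\sigma^2,\qquad\text{that is,}\qquad p=\kappa^{-1/q}.$$

Let $\mathcal R(T)=\sup_f\inf_{\text{algorithm}}\sup\mathbb ER(T)$. The inner supremum is over $\mathcal P$, $\beta$ and the noise laws allowed by Assumptions 1–4. Combining Theorems 3 and 4 gives the minimax rates.

**Corollary 5.** *Let $T\ge\max\{T_0,\ (d+m)^2(\sqrt m+\bar\lambda/\sigma)^2/\sigma^2\}$. If $m\ne k$, then*
$$\mathcal R(T)=\tilde\Theta\Big(L\sqrt{(\Lambda+dv)T}\Big).$$
*Restricted to the random intercept model with $m\ge4$ and $K\le2^m$, the minimax regret is $\tilde\Theta(L\sqrt{(\Lambda+d\sigma^2)T})$.*

Independent outcomes of variance $\bar\lambda$ have the rate $L\sqrt{d\bar\lambda T}$. For $m>k$ and $d\ge m/\rho$, correlation therefore lowers the minimax regret by the factor $\kappa^{1/(2q)}$, and by no more, up to logarithms.

## Conclusion

Independent items turn the product $d\Lambda$ into the sum $\Lambda+dv$ for polynomially large horizons. The worst-case gain from exploiting correlation is a root of the variance ratio, and the order of that root is set by the numbers of arms and random effects.

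Our bounds do not match in general at $m=k$. For the average reward they match when $\kappa$ is bounded, or when $m\ne k$ and $m,K$ are bounded, but not uniformly in all parameters. We have not optimized the logarithmic factors or $T_0$.

## Appendix

We drop the round index where it is clear. The symbol $\mathbb E_t$ denotes expectation given the history before the menu of round $t$ is drawn.

### Proof of Proposition 1

The Woodbury identity gives $B_t^{-1}=B_{t-1}^{-1/2}(I-J_t)B_{t-1}^{-1/2}$. Hence $0\preceq J_t\prec I$, and for every $x\ne0$,
$$\operatorname{tr}J_t\le\log\frac{\det B_t}{\det B_{t-1}},\qquad \hat h^\top J_t\hat h\le-\log(1-\hat h^\top J_t\hat h)=\log\frac{x^\top B_{t-1}^{-1}x}{x^\top B_t^{-1}x}.$$
Both bounds telescope, and $I\preceq B_T\preceq(1+mT/\sigma^2)I\preceq e^\ell I$. This proves the first claim. Integrating the second telescoped sum against $m\mathcal P$ proves the second claim.

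For the third, we use the following consequence of Corollary 3.3 and Lemma 5.8 of Tropp (2012). If $S$ is a fixed symmetric matrix and $0\preceq A_j\preceq I$ are independent, then
$$\mathbb E\operatorname{tr}\exp\Big(S+\sum_jA_j\Big)\le\operatorname{tr}\exp\Big(S+(e-1)\sum_j\mathbb EA_j\Big).$$
Condition on the past, take $S=-2\Sigma_t$, and let $A_j=\hat h_j\hat h_j^\top$ for the items of one arm. The right side is at most $d$. By Markov's inequality, all $K$ arms satisfy $\sum_jA_j\preceq2\Sigma_t+4\ell I$ except with probability $Kde^{-4\ell}\le1/(mT)$. On this event, $\Psi_t\le2F_t+4\ell\operatorname{tr}J_t$. Since $\Psi_t\le m$ always, the claim follows. ∎

### Proof of Theorem 2

Call a round *regular* if $\operatorname{tr}J_t\le1/4$. At most $4d\ell$ rounds are not regular, and every round has $w_t\le\sqrt m$.

**Step 1: the bound with $\bar\lambda$ in place of $v$.** Expanding $M$ in $w^2=\operatorname{tr}(H^\top MM^{-1}H)$ gives
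$$w^2=\sigma^2\operatorname{tr}J+\sum_j(\lambda Zz_j)^\top M^{-1}Hh_j+\operatorname{tr}(H^\top HJ).$$
Since $M\succeq\lambda ZZ^\top$, we have $(\lambda Zz_j)^\top M^{-1}(\lambda Zz_j)\le\lambda$. Two applications of Cauchy–Schwarz bound the middle term by
$$\sqrt\lambda\sum_j\|h_j\|\,(\hat h_j^\top J\hat h_j)^{1/2}\le w\sqrt{\lambda\Psi}\le w^2/4+\lambda\Psi .$$
In a regular round the last term is at most $w^2/4$, so $w^2\le2\sigma^2\operatorname{tr}J+2\lambda\Psi$. Proposition 1 yields
$$\mathbb E\sum_tw_t\le C\ell\Big(\sqrt{(\Lambda+d\bar\lambda)T}+d\sqrt m\Big).$$

This proves the general bound if $m\le k$, if $\lambda\le\sigma^2$, or if $q\ge\ell$. In each of these cases $v\ge\bar\lambda/e$, where the last case uses $\log\kappa\le\ell$. In Steps 2–4 we may therefore assume
$$r:=k+1\le m,\qquad m\bar\lambda\le2\Lambda,\qquad Kr\le2\ell. \tag{2}$$

**Step 2: a partition of the items.** By Cauchy–Schwarz, for all $g\in\mathbb R^d$ and nonzero $u\in\mathbb R^m$,
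$$g^\top Jg\ge\frac{(u^\top Hg)^2}{u^\top Mu}. \tag{3}$$
Fix the past. To each item attach the numbers $\phi=\|h\|^2\le1$ and $\pi=\hat h^\top\Sigma\hat h\le m$. Taking a coordinate vector for $u$ in (3) gives, for every played item $j$,
$$J\succeq\frac{h_jh_j^\top}{\bar\lambda+\phi_j}. \tag{4}$$
For a set $A$ of items, let $w_A^2$ be the sum of $\phi_j$ over the played items in $A$. For any partition of the items, $w\le\sum_Aw_A$. Put $\epsilon=(dKmT)^{-2}$. We first remove three sets.

- *Items with $\phi>\sigma^2$.* By (4), $\sqrt{\phi_j}\le(1+\bar\lambda/\sigma)\,\hat h_j^\top J\hat h_j$. So $w_A\le(1+\bar\lambda/\sigma)\Psi$.
- *Items with $\phi\le\epsilon$.* Here $w_A\le1/T$.
- *The remaining items with $\pi\le\epsilon$.* Let $p=m\mathcal P(A)$ and $\Sigma_A=m\int_A\hat h\hat h^\top d\mathcal P$. Then $p^2/d\le\operatorname{tr}\Sigma_A^2\le\operatorname{tr}(\Sigma_A\Sigma)\le p\epsilon$. So $\mathbb E_tw_A\le Kp\le Kd\epsilon\le1/T$.

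Split all other items into $O(\ell^2)$ cells. On each cell, $s<\phi\le2s$ and $\theta<\pi\le2\theta$ for some dyadic $s,\theta$, and $\phi\le\sigma^2$.

**Step 3: one cell.** We claim that each cell $A$ satisfies
$$(\mathbb E_tw_A)^2\le CK^2r^4\big(\bar\lambda\,\mathbb E_tF+v\,\mathbb E_t\Psi\big). \tag{5}$$
Let $p=m\mathcal P(A)>0$ and $p_0=\min(p,1)$. Let $P_A\le Kp_0$ be the conditional probability that the played bundle meets $A$. The whole menu contains $Kp$ items of $A$ on average, so
$$(\mathbb E_tw_A)^2\le P_A\,\mathbb E_tw_A^2\le2Ksp\,P_A. \tag{6}$$

*Case 1: $\theta\ge p/(16r^2)$.* Whenever the played bundle meets $A$, (4) gives $F\ge s\theta/(2\bar\lambda)$. By (6), $(\mathbb E_tw_A)^2\le64Kr^2\bar\lambda\,\mathbb E_tF$.

*Case 2: $p_0\le3r\rho$.* By (4), $w_A^2\le2\bar\lambda\Psi$. The first inequality in (6) gives $(\mathbb E_tw_A)^2\le6Krv\,\mathbb E_t\Psi$.

*Case 3: $\theta<p/(16r^2)$ and $p_0>3r\rho$.* Two independent draws from $\mathcal P(\cdot\mid A)$ satisfy
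$$\mathbb E\langle\hat h,\hat h'\rangle^2\le2\theta/p\le1/(8r^2).$$
So the Gram matrix $G$ of the vectors $\hat h$ of $r$ independent draws has $\mathbb E\|G-I\|_F^2\le1/8$. With probability at least $1/2$ we get $G\succeq I/2$. Call $r$ items of $A$ with this property a *spread tuple*.

Suppose that the played bundle has a spread tuple at a set $S$ of positions. Since $r>k$, some unit vector $u$ supported on $S$ has $Z^\top u=0$. For this vector,
$$u^\top Mu=\sigma^2+\|H^\top u\|^2\le2r\sigma^2,\qquad \sum_{j\in S}(u^\top H\hat h_j)^2=\big\|G\,\mathrm{diag}(\|h_j\|)_{j\in S}\,u_S\big\|^2\ge\frac s4 .$$
By (3), the positions in $S$ contribute at least $s/(8r\sigma^2)$ to $\Psi$.

Next, choose disjoint blocks of $b$ positions each. If $p\le1$, use one block with $b=m$. Otherwise take $b=\max(r,\lceil m/p\rceil)\le\min(m,rm/p)$ and use $\lfloor m/b\rfloor$ blocks. In both cases there are at least $p/(2rp_0)$ blocks, and $\mathcal P(A)\ge p_0/b$. A given block of a given arm contains a spread tuple with probability at least
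$$\frac12\binom br\Big(\frac{p_0}b\Big)^r\Big(1-\frac{p_0}b\Big)^{b-r}\ge\frac1{2e}\Big(\frac{p_0}r\Big)^r\ge\Big(\frac{p_0}{3r}\Big)^r .$$
If this happens in that block for all $K$ arms, it happens for the played arm, whatever the selection rule. The probability of this event is at least
$$(p_0/3r)^{Kr}\ge(p_0/3r)^2\rho^{q-1}.$$
Contributions of different blocks to $\Psi$ add, and $\sigma^2/\rho^{q-1}=v$. Therefore
$$\mathbb E_t\Psi\ge\frac p{2rp_0}\cdot\frac{p_0^2}{9r^2}\cdot\frac s{8rv}=\frac{spp_0}{144r^4v}.$$
By (6), $(\mathbb E_tw_A)^2\le288K^2r^4v\,\mathbb E_t\Psi$. This proves (5).

**Step 4: summation.** By (5), Cauchy–Schwarz and Proposition 1, the cells contribute at most
$$C\ell^2Kr^2\sqrt{T\big(\bar\lambda m\ell+v\ell^2(m+d)\big)}$$
to $\mathbb E\sum_tw_t$. By (2), this is at most $C\ell^5\sqrt{(\Lambda+dv)T}$. The three removed sets contribute at most $C\ell^2(m+d)(1+\bar\lambda/\sigma)$. The general bound follows.

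**Step 5: random intercept.** Let $\bar h$ be the mean of the played vectors $h_j$, and let $Q=\sum_j\|h_j-\bar h\|^2$. Then $w^2=Q+m\|\bar h\|^2$. In a regular round,
$$\sigma^{-2}\sum_j(h_j-\bar h)(h_j-\bar h)^\top+\frac m\Lambda\bar h\bar h^\top=H^\top V^{-1}H=J(I-J)^{-1}\preceq\frac43J .$$
Hence $Q\le\frac43\sigma^2\operatorname{tr}J$ and $\bar h^\top\Sigma\bar h\le\frac43\Lambda F/m$. If $Q\ge m\|\bar h\|^2/32$, then $w^2\le44\sigma^2\operatorname{tr}J$.

Otherwise, more than $m/2$ of the $h_j$ lie within distance $\|\bar h\|/4$ of $\bar h$, and so within angle $15^\circ$ of it. Call two items *aligned* if their whitened contexts are nonzero and make an angle of at most $30^\circ$. Let $a(x)$ be the $\mathcal P$-measure of the items aligned with $x$.

Pick one of the played items near $\bar h$, say $x_j$. It is aligned with at least $n=\lfloor m/2\rfloor$ other items of its bundle. Every item aligned with it lies within $45^\circ$ of $\bar h$, so $\bar h^\top\Sigma\bar h\ge ma(x_j)\|\bar h\|^2/2$. It follows that $w^2\le3\Lambda F/(ma(x_j))$.

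Let $U$ be the largest value of $1/a(x)$ over the items of the menu that are aligned with at least $n$ others in their own bundle. Set $U=0$ if there are none. Since $K\le2^m$ and $n\ge\max(2,m/3)$, a union bound gives
$$\mathbb P(U>y\mid\text{past})\le Km2^my^{-n}\le(512/y)^n,\qquad\text{so}\qquad \mathbb E_tU\le1024 .$$
Every regular round thus satisfies
$$w\le\sqrt{44\sigma^2\operatorname{tr}J}+\sqrt{3U\Lambda F/m}.$$
Cauchy–Schwarz and Proposition 1 give $\mathbb E\sum_tw_t\le C\sqrt{\ell(\Lambda+d\sigma^2)T}+4d\ell\sqrt m$. ∎

### Proof of Theorem 3

**Confidence bounds.** Condition on all epochs before $\tau$ and on all menus from epoch $\tau$ onward. The arms played in epoch $\tau$ are then fixed. Future menus are independent of the past, so the noise vectors remain sequentially sub-Gaussian.

For a fixed $x$, the error $x^\top(\hat\beta^{(\tau)}-\beta)$ is therefore a bias of size at most $\|x\|_{(B^{(\tau)})^{-1}}$ plus a sub-Gaussian variable with proxy at most $\|x\|^2_{(B^{(\tau)})^{-1}}$. Its absolute value exceeds $4\sqrt\ell\,\|x\|_{(B^{(\tau)})^{-1}}$ with probability at most $2e^{-4\ell}$. Take a union bound over epochs and later items. With probability at least $1-1/T$, all arms offered after each epoch $\tau$ satisfy
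$$\|X_{ti}(\hat\beta^{(\tau)}-\beta)\|_2\le4\sqrt\ell\,\|X_{ti}(B^{(\tau)})^{-1/2}\|_F. \tag{7}$$
On this event, $\hat\beta^{(\tau)}$ estimates the reward difference of any two arms in $\mathcal A_\tau$ to within $2\alpha\omega_\tau$. By induction, a best arm is never removed, and every arm in $\mathcal A_{\tau+1}$ has regret at most $4\alpha\omega_\tau$.

**Summation.** Given the epochs before $\tau$, let $g(B)$ be the mean of $\max_{i\in\mathcal A_\tau}\|X_iB^{-1/2}\|_F$ over a fresh menu. The function $g$ is nonincreasing in the Loewner order. In epoch $\tau$, we have $\mathbb E_tw_t=g(B_{t-1})$ and $B_{t-1}\preceq B^{(\tau)}$. Theorem 2, applied to this epoch, gives
$$2^{\tau-1}\,\mathbb Eg(B^{(\tau)})\le W .$$
So epoch $\tau+1$ contributes at most $8\alpha W$ on the event (7). There are $O(\ell)$ epochs. The first round and the failure event add at most $4L\sqrt m$. This proves the first claim.

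**Average reward.** The vector $\delta=\hat\beta^{(\tau)}-\beta$ is independent of later menus. Exchanging the $j$th items of two arms preserves the law of a menu. Apply Hoeffding's inequality to independent random exchanges, and take a union bound. With probability at least $1-1/T$, all epochs and all later pairs of arms satisfy
$$|\mathbf 1^\top(X_{ti}-X_{ti'})\delta|\le\sqrt{8\ell}\,\|(X_{ti}-X_{ti'})\delta\|_2 .$$
Together with (7), this bounds the error in reward differences by $2\alpha\omega_\tau$ for $\alpha=12\ell/m$. The rest of the argument is unchanged, with per-round regret at most $2$. ∎

### Proof of Theorem 4

We use the following form of Assouad's (1983) argument. Let $P_\xi$ be the law of the interaction under a parameter $\beta_\xi$, for $\xi\in\{\pm1\}^n$. Let $\xi^i$ be $\xi$ with coordinate $i$ flipped. For Gaussian outcomes,
$$\mathrm{KL}(P_\xi\|P_{\xi^i})=\tfrac12\sum_t\mathbb E_\xi\|X_t(\beta_\xi-\beta_{\xi^i})\|_{V_t^{-1}}^2. \tag{8}$$

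**Lemma 6.** *Let $E_1,\dots,E_n$ be disjoint sets of menus, each of probability at least $P_0/n$. Suppose that each menu in $E_i$ has a distinguished set of arms with two properties. If $\xi_i=1$, all arms outside the set have regret at least $\varepsilon$. If $\xi_i=-1$, all arms in the set do. If $\sum_i\mathrm{KL}(P_\xi\|P_{\xi^i})\le n/2$ for all $\xi$, then $\mathbb E_\xi R(T)\ge P_0\varepsilon T/4$ for some $\xi$.*

*Proof.* Given the past and the event that the menu of round $t$ lies in $E_i$, the probability of playing a distinguished arm is a $[0,1]$-valued function of the past. This function does not depend on $\xi$. Averaged over $\xi$ and $\xi^i$, the conditional probability of regret at least $\varepsilon$ is therefore at least $(1-\mathrm{TV}(P_\xi,P_{\xi^i}))/2$. By the inequalities of Pinsker and Jensen, the total variation averages to at most $1/2$ over $i$. Sum over $i$ and $t$, and average over $\xi$. ∎

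#### The term $dv$

**Instance.** Let $n=d-1$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\mathbb R^d$. Put $p=\rho/4$ and
$$\beta_\xi=\tfrac12\mathbf e_0+2\Delta\sum_{i=1}^n\xi_i\mathbf e_i,\qquad \Delta^2=\frac{n\bar\lambda}{8C_1pT},$$
where $C_1\ge1$ is fixed below. Since $T\ge T_0$ and $\rho\ge1/\kappa$,
$$\Delta\le1/(8\sqrt d\,m^4\kappa). \tag{9}$$
In particular, $\|\beta_\xi\|\le1$ and $\Delta\le1/(64m)$. There are three kinds of items.

| Item | Probability | $x$ | $z$ | Mean outcome |
|---|---|---|---|---|
| probe of type $i\in[n]$ | $p/(mn)$ | $(\mathbf e_i-\mathbf e_0)/2$ | uniform on the unit sphere | $-\frac14+\xi_i\Delta$ |
| bonus | $1/(4Km)$ | $\mathbf e_0/(2(m-1))$ | $0$ | $a:=\frac1{4(m-1)}$ |
| blank | the rest | $0$ | $0$ | $0$ |

We treat two rewards together. One is the average. To define the other, let $g=1/(8m)$ and $N(\mu)=\sum_j\min\{1,8(-\mu_j)^+\}$, and set
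$$f_0(\mu)=\min\{g,\max_j\mu_j^+\}-\max_j\big(g-\tfrac14-\mu_j\big)^+-2g\,(N(\mu)-1)^+ .$$
This function is monotone and $4$-Lipschitz, so $Lf_0/4$ satisfies Assumption 3. A bundle without probes has $f_0$-value $g\mathbf 1\{\text{it has a bonus}\}$. A bundle with $j\ge1$ probes has value
$$g\mathbf 1\{\text{it has a bonus}\}-(2j-1)g+\Delta\min_i\xi_i,$$
where the minimum is over the types of its probes.

**Costly rounds.** Suppose that the played bundle has $j\ge1$ probes. Call the round *free* if one of the following holds:

- (i) $j=1$ and the bundle has a bonus;
- (ii) every arm has at least $j$ probes.

Otherwise call the round *costly*. In a costly round some arm has fewer than $j$ probes.

Under $f_0$, that arm is better by at least $g-2\Delta\ge g/2$. Under the average, its sum of means is larger by at least $\frac14-\Delta$ if $j=1$. If $j\ge2$, the sum is larger by at least
$$\tfrac14-(m-j)a-2j\Delta=(j-1)a-2j\Delta\ge a/2 .$$
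For both rewards, a costly round has regret at least $1/(8m^2)$.

**Information in one bundle.** For a bundle with $j$ probes, put $\mathcal I=j\sum_l(V^{-1})_{ll}$, where $l$ ranges over the positions of the probes. Then $\mathcal I\le m^2/\sigma^2$. Flipping $\xi_i$ moves the means of the probes of type $i$ by $2\Delta$. By (8) and Cauchy–Schwarz,
$$\sum_i\mathrm{KL}(P_\xi\|P_{\xi^i})\le2\Delta^2\sum_t\mathbb E_\xi\mathcal I_t. \tag{10}$$
Let $\iota_j$ be the mean of $(V^{-1})_{ll}$ at a probe, for a random bundle conditioned to have $j$ probes. We claim that
$$\rho^{Kj-1}\iota_j\le Cj/\bar\lambda, \tag{11}$$
with an extra factor $\ell$ if $m=k-1$.

For $j=1$, we have $\iota_1=1/\bar\lambda$. For $j>k$, we have $\iota_j\le\sigma^{-2}=\rho^{-q}/\bar\lambda$ and $Kj-1\ge q$. So (11) holds in both cases.

Now let $2\le j\le k$ and $\nu=k+1-j$. Let $\delta$ be the distance from $z_l$ to the span of the vectors $z$ of the other probes. For any $\zeta\in[0,1]$,
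$$\frac1{(V^{-1})_{ll}}=\min_{u:\,u_l=1}u^\top Vu\ge\sigma^2+\lambda\delta^2\ge\max(\sigma^2,\bar\lambda\delta^2)\ge\bar\lambda\kappa^{\zeta-1}\delta^{2\zeta}.$$
The product of $\delta^2$ and an independent $\chi_k^2$ variable has law $\chi_\nu^2$. Jensen's inequality gives $\mathbb E(\chi_k^2)^{-\zeta}\ge k^{-\zeta}$, and $k\le j\nu$. Hence
$$\iota_j\le j\,\bar\lambda^{-1}\kappa^{1-\zeta}\,\mathbb E(\chi^2_\nu/\nu)^{-\zeta}.$$
For $\nu\ge3$ the last expectation is at most $3$. We choose $\zeta$ as follows.

- If $m>k$, take $\zeta=K\nu/q\le1$, so that $\kappa^{1-\zeta}=\rho^{-(Kj-1)}$. Here $k\ge2$, so $q\ge5K/2$ and $\zeta\le2\nu/5<\nu/2$. The expectation is thus bounded by an absolute constant for $\nu\in\{1,2\}$ as well.
- If $m<k$, then $\nu\ge2$. Take $\zeta=1$ when $\nu\ge3$. The value $\nu=2$ occurs only if $m=k-1$, and there we take $\zeta=1-1/\ell$. Then $\kappa^{1-\zeta}\le e$, and the expectation equals $\Gamma(1/\ell)\le\ell$.

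This proves (11).

**Information in free rounds.** We bound the played bundle's $\mathcal I$ by the sum of $\mathcal I$ over all arms that satisfy (i) or (ii). This removes the dependence on the algorithm.

The expected number of arms of kind (i) is at most $p/4$, and each has $\mathcal I=1/\bar\lambda$. A bundle has at least $j$ probes with probability at most $p^j/j!$. By independence of the arms, kind (ii) contributes at most
$$K\sum_j\Big(\frac{p^j}{j!}\Big)^Kj^2\iota_j\le p\sum_jK4^{1-Kj}\rho^{Kj-1}\iota_j\le\frac{Cp}{\bar\lambda}\sum_jj2^{-j}.$$
So free rounds contribute at most $C_1pT/\bar\lambda$ to $\sum_t\mathbb E_\xi\mathcal I_t$. This fixes $C_1$. It is an absolute constant, multiplied by $\ell$ if $m=k-1$.

**Conclusion.** We have $p\Delta T\ge c\sqrt{dvT/C_1}$. If $\mathbb E_\xi R(T)>p\Delta T$ for some $\xi$, we are done. Otherwise the expected number of costly rounds is at most $8m^2p\Delta T$. By (10) and (9),
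$$\sum_i\mathrm{KL}(P_\xi\|P_{\xi^i})\le2\Delta^2\Big(\frac{C_1pT}{\bar\lambda}+\frac{8m^4p\Delta T}{\sigma^2}\Big)\le\frac n4+2nm^4\kappa\Delta\le\frac n2 .$$

For $f_0$, let $E_i$ be the event that exactly one arm contains a bonus, that this arm has exactly one probe, of type $i$, and that some other arm is entirely blank. Distinguish the arm with the bonus. Its value is $\xi_i\Delta$, and the best other value is $0$.

Any given set of at most $m$ items is entirely blank with probability at least $1/2$. Any given set of arms has no bonus with probability at least $3/4$. Hence
$$n\,\mathbb P(E_i)\ge K\,m(m-1)\cdot\frac pm\cdot\frac1{4Km}\cdot\frac12\cdot\frac12\cdot\frac34\ge\frac p{50}.$$
Lemma 6 with $\varepsilon=\Delta$ gives regret at least $p\Delta T/200$. Scaling by $L/4$ gives the $dv$ term of (a).

For the average, require in addition that the other $m-1$ items of the distinguished arm are all bonuses. The means of that arm then sum to $\xi_i\Delta$. Lemma 6 applies with $\varepsilon=\Delta/m$ and $P_0=p(4Km)^{-m}$, which gives the second bound in (c).

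#### The remaining terms

Below, $z_0$ is a fixed unit vector. In each instance, $T\ge T_0$ ensures $\|\beta_\xi\|\le1$.

**The term $\Lambda$ in (a) and (b).** Let $z=z_0$ for all items. An item is *marked* with probability $1/(2Km)$, and then $x=(\mathbf e_0+\mathbf e_1)/2$. Otherwise $x=\mathbf e_1/2$. Take $\beta_\xi=\frac12\mathbf e_0+2\Delta\xi\mathbf e_1$ with $\xi=\pm1$ and $\Delta^2=\Lambda/(4mT)$. Then $\sqrt m\Delta\le1/16$, and (8) equals $2T\Delta^2m/\Lambda=1/2$. The function
$$f_1(\mu)=\max\Big\{\min\Big(\max_{j\text{ odd}}\mu_j,\ \frac18+\frac{\sum_j\mu_j-1/4}{\sqrt m}\Big),\ \min\Big(\max_{j\text{ even}}\mu_j,\ \frac18\Big)\Big\}$$
is monotone and $1$-Lipschitz.

With probability at least $1/72$, the menu has exactly two marked items, in different arms, one at an odd position and one at an even position. These arms have values $\frac18+\xi\sqrt m\Delta$ and $\frac18$. All other arms have value at most $\Delta$. Distinguish the first arm. Lemma 6 with $\varepsilon=\sqrt m\Delta$ gives $cL\sqrt{\Lambda T}$ for the reward $Lf_1$.

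**The term $d\sigma^2$ in (b) and (c).** Let $z=z_0$ for all items. With probability $1/(2Km)$, let $x$ be a uniformly chosen basis vector, and otherwise let $x=0$. Take $\beta_\xi=\Delta\xi$ with $\xi\in\{\pm1\}^d$ and $\Delta^2=d\sigma^2/(2T)$.

A menu has $1/2$ nonzero contexts on average, and $V\succeq\sigma^2I$. So the divergences (8) sum to at most $T\Delta^2/\sigma^2=d/2$. Let $E_i$ be the event that the menu has exactly one nonzero context, equal to the $i$th basis vector. Distinguish the arm that contains it. We may take $P_0=1/4$. Lemma 6 applies with $\varepsilon=L\Delta/2$ for $f=L(\max_j\mu_j+\min_j\mu_j)/2$, and with $\varepsilon=\Delta/m$ for the average.

**The term $\Lambda$ in (c).** Let $(x,z)=\pm(\mathbf e_1,z_0)$ with a fair random sign. Take $\beta_\xi=\Delta\xi\mathbf e_1$ with $\Delta^2=\Lambda/(4mT)$. Again (8) equals $1/2$.

By the Paley–Zygmund inequality, with constant probability the signs of arm 1 sum to at least $\sqrt m/2$ and those of arm 2 sum to at most $-\sqrt m/2$. On this event, distinguish the arms with positive sum. Lemma 6 with $\varepsilon=\Delta/(2\sqrt m)$ gives $c\sqrt{\Lambda T}/m$.

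In each of (a)–(c), choosing the instance with the larger bound gives the stated sum of terms.

**Part (d).** Let each bundle consist of $m$ copies of one item $(x,z_0)$. With probability $1/(2K)$, let $x$ be a uniformly chosen basis vector, and otherwise let $x=0$. Take $\beta_\xi=\Delta\xi$ with $\Delta^2=d\Lambda/(4mT)$, and $f=L\sum_j\mu_j/\sqrt m$.

The divergences (8) sum to at most $2T\Delta^2m/\Lambda=d/2$. Let $E_i$ be the event that exactly one arm has nonzero contexts and that these equal the $i$th basis vector. Distinguish that arm. Lemma 6 with $P_0=1/4$ and $\varepsilon=L\sqrt m\Delta$ gives $cL\sqrt{d\Lambda T}$. ∎
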